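# Finite Buffer Energy Harvesting AWGN Channels: Capacity with Buffer State at the Receiver, and Counterexamples to Markov Encoding Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node with a finite energy buffer and i.i.d. energy arrivals transmits over an AWGN channel. When the receiver observes the available energy, we give a single letter formula for the capacity and show that Markov encoders achieve it. This holds for every nonzero arrival distribution, for real or quantized energy, and with no ergodicity assumption. For arrivals with finite mean, we determine when this capacity is finite. We also show that it then strictly exceeds the expression stated by Deekshith, Sharma and Rajesh, at every positive buffer size and noise level.

Without state information at the receiver, Markov encoders can fail. Take quantized energy, any positive buffer size, and Bernoulli arrivals whose probability of no arrival is positive and below the reciprocal of the input alphabet size. Encoders that remember only the last $m$ slots then fall short of capacity once the noise is below a level depending on $m$. Without noise they fall short for every $m$. This disproves a conjecture of Mao and Hassibi.

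## I. Introduction

With an infinite buffer, an energy harvesting transmitter attains the AWGN capacity at its mean harvested power [2], [3]. A finite buffer is harder, because each input changes the constraint on later inputs. Multi-letter formulas and an approximation within 3.85 bits are given in [4] for a model in which energy is stored before use. Constant arrivals are treated in [5].

Deekshith, Sharma and Rajesh [1] study a finite buffer with buffer state information at the receiver (BSIR). Their main theorem states that Markov policies are optimal and that the capacity is
$$R^*=\sup\sum_s\pi_s\,I(X(s);W),\tag{1}$$
where $\pi$ is a stationary distribution of the available energy under the policy. Their converse treats the state sequence as independent of the message. However, the inputs drive the state, so the state carries information too.

For finite alphabets, the way to count this information is known from the theory of Markov channels [7]–[9]: one includes the next state in the output. Ozel et al. [6] study discrete energy harvesting channels with BSIR. They express the capacity through directed information, show that feedback does not help, and obtain a stationary form under additional conditions (see also the discussion in [11, Sec. I]).

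Without BSIR, Mao and Hassibi [10] conjectured that encoders which use only the currently available energy still achieve capacity. We use the formulation recorded in [12, Secs. I and III]. For the noiseless binary channel with a unit battery, [12] finds timing codes that numerically outperform particular encoders of this kind, and [13] studies the capacity further. A comparison of achievable rates does not settle the conjecture, which needs a converse for the whole class. We know of no earlier such converse.

This paper has three results.

1. We find the capacity with BSIR for arbitrary i.i.d. arrivals and show that Markov encoders achieve it. The functional is that of the finite alphabet theory. The contribution is a coding theorem that needs no finite alphabet, density, moment or ergodicity assumption.
2. For arrivals with finite positive mean, we show that (1) is never the capacity, and we determine when the capacity is infinite.
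3. We show that BSIR cannot be dropped from the optimality of Markov encoders. For a family of quantized systems with Bernoulli arrivals and any positive buffer size, no finite memory suffices on the noiseless channel. Each fixed memory also fails at sufficiently low noise.

Section II fixes the model. Sections III, IV and V state the three results, and Section VI concludes. The proofs are in the appendices.

## II. Model and Notation

Energies lie in $\mathcal T=[0,\infty)$ (the *real model*) or in $\mathcal T=\{0,1,2,\dots\}$ (the *quantized model*). The buffer size $\Gamma\in\mathcal T$ is positive. The arrivals $Y_k\in\mathcal T$ are i.i.d. copies of $Y$, with $P(Y>0)>0$. The buffer holds $E_k$ at the start of slot $k$, and $E_1$ is a known constant. The available energy, written $\hat E_k$ in [1], is $S_k=E_k+Y_k$. The input satisfies $X_k^2\in\mathcal T$ and
$$X_k^2\le S_k,\qquad E_{k+1}=\min\{\Gamma,\,S_k-X_k^2\},\qquad W_k=X_k+N_k.\tag{2}$$
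The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the arrivals. We take $\sigma>0$, except that Section V also allows $\sigma=0$. Logarithms are natural, and $H_2$ is the binary entropy function.

A general encoder chooses $X_k$ from the uniform message $M$ and $Y^k$. A *Markov encoder* has the form $X_k=u_k(M,S_k)$. An encoder of *order $m$* has the form
$$X_k=u_k\big(M,\;S_{k-m+1}^k,\;Y_{k-m+1}^k,\;X_{k-m+1}^{k-1}\big),$$
where entries with index below 1 are omitted. Markov encoders have order 1. The maps $u_k$ may depend on $k$ and on the blocklength in any way.

Capacities are defined by vanishing average error probability. With BSIR the decoder sees $(W^n,S^n)$, and the capacity is $C$. Without BSIR it sees only $W^n$. The capacity is then $C^-(\sigma)$, or $C_m^-(\sigma)$ if only encoders of order $m$ are allowed.

Let $\nu$ be the law of a feasible pair $(S,X)$. With fresh independent $N$ and $Y$, put
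$$W=X+N,\qquad S'=\min\{\Gamma,S-X^2\}+Y,\qquad J(\nu)=I(X;W,S'\mid S).$$
Call $\nu$ *stationary* if $S'$ has the law of $S$, and let $\mathcal S$ be the convex set of stationary laws. Such a law is a Markov policy together with one of its stationary distributions. Thus (1) reads $R^*=\sup_{\nu\in\mathcal S}I(X;W\mid S)$.

Finally, let $\tau=\min\{j:Y_1+\dots+Y_j\ge\Gamma\}$. The tail of $\tau$ decays exponentially.

## III. Capacity with BSIR

**Theorem 1.** *In both models,*
$$C=\sup_{\nu\in\mathcal S}I(X;W,S'\mid S)\in[0,\infty].\tag{3}$$
*Every rate below $C$ is achieved by Markov encoders. The capacity does not depend on $E_1$, and feedback of the channel output does not increase it.*

The proof is in Appendix A.

**Remarks.** The objective equals $I(X;W\mid S)+I(X;S'\mid S,W)$, and (1) omits the second term. It is lost in [1] at the step $I(M;W^n,\hat E^n)=I(M;W^n\mid\hat E^n)$. By (4) below, $J$ is concave, so (3) is a concave maximization under linear constraints.

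## IV. Comparison with the Rate $R^*$

An optimal policy might conceivably reveal nothing through the buffer, in which case (1) and (3) would agree. The next theorem rules this out.

**Theorem 2.** *Suppose $\mathbb E[Y]<\infty$.*

*(a) In the quantized model, $C<\infty$. In the real model, $C<\infty$ if and only if $Y$ has a density with differential entropy $h(Y)>-\infty$. Whenever $C$ is finite, the supremum in (3) is attained.*

*(b) In both models, $C>R^*$ for every $\Gamma>0$ and $\sigma>0$.*

The proof is in Appendix B.

### Example

Let $\Gamma=1$ and $Y\equiv1$. The encoder can make $E_{k+1}$ equal to any message bit, and the receiver reads this bit as $S_{k+1}-1$. So $C\ge\log2$ at every noise level in the quantized model, and $C=\infty$ in the real model. In contrast, $R^*\le\frac12\log(1+1/\sigma^2)$. In particular, the AWGN capacity at the mean harvested power is not an upper bound on $C$.

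## V. Finite Buffer System with No BSIR

Consider the quantized model with $Y\in\{0,1\}$ and $P(Y=0)=q$. Let the inputs be confined to an alphabet $\mathcal X$ with
$$\{0,1\}\subseteq\mathcal X\subseteq\{0,\pm1,\pm\sqrt2,\dots,\pm\sqrt{\Gamma+1}\}.$$
The smallest choice is on-off signalling. The largest choice is no restriction, since $S_k\le\Gamma+1$.

**Theorem 3.** *In this setting, let $\Gamma\ge1$ and $0<q<1/|\mathcal X|$. For every $m\ge1$ there are $\gamma>0$ and $\sigma_0>0$ such that*
$$C_m^-(\sigma)\le C^-(\sigma)-\gamma\qquad\text{for all }0\le\sigma\le\sigma_0.$$
*In particular, $C_m^-(0)<C^-(0)$ for every $m$.*

The proof is in Appendix C.

**Remarks.** With the full alphabet and $0<q<1/(2\Gamma+3)$, Theorems 1 and 3 concern the same system. At low noise, Markov encoders are optimal for it with BSIR and strictly suboptimal without.

The proof uses only that each input can be guessed from its output with small error probability. It therefore also covers the binary symmetric channel with small crossover probability. That channel and the noiseless channel, with the dynamics (2), belong to the model of Mao and Hassibi [11, eqs. (1), (2), (6)]. So the case $m=1$ disproves their conjecture.

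The mechanism is as follows. Under the optimal output distribution, a long silence is almost always deliberate. A transmitter that was silent for lack of energy can then stay silent at almost no cost until its buffer is very likely full. In doing so it hides the time at which the energy returned. The longer the silence has lasted, the longer it should wait, and an encoder of finite order cannot track this.

The view of information leaked about the arrivals as a loss of rate is taken from [12]. Dynamic programming against a fixed output distribution is used for upper bounds in [14].

## VI. Conclusions

With BSIR and i.i.d. arrivals, the finite buffer capacity is (3), and Markov encoders achieve it. Without BSIR they need not, and for the noiseless systems of Theorem 3 no finite order does. The constants in Theorem 3 are not explicit. We do not know whether its conclusion holds at every noise level or in the real model, and we give no formula for $C^-$.

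## Appendix A: Proof of Theorem 1

Write $V=(W,S')$. Let $\nu=\sum_jw_j\nu_j$ be a mixture of feasible laws, with mixing index $T$. The channel from $(S,X)$ to $V$ does not depend on $T$, so the chain rule gives
$$J(\nu)=\sum_jw_jJ(\nu_j)+I(T;V\mid S).\tag{4}$$

**Lemma 1.** *Start from a full buffer and follow any feasible causal rule, possibly randomized, for $\ell\ge1$ slots. Let $\nu_k$ be the law of $(S_k,X_k)$. Then some $\nu\in\mathcal S$ is a mixture in which each of $\nu_1,\dots,\nu_\ell$ has weight $w\ge1/(\ell+\mathbb E\tau)$.*

*Proof.* After slot $\ell$, send zeros. Let $L=\min\{k\ge\ell:E_{k+1}=\Gamma\}$, so that $\mathbb EL\le\ell+\mathbb E\tau$. Put
$$\nu=\frac1{\mathbb EL}\sum_{k\ge1}P\big(k\le L,\ (S_k,X_k)\in\cdot\,\big).$$
The arrival $Y_{k+1}$ is independent of $(1_{\{k\le L\}},S_k,X_k)$. Hence the law of $S'$ under $\nu$ is the normalized occupation measure of $S_2,\dots,S_{L+1}$. Both $S_1$ and $S_{L+1}$ have the law of $\Gamma+Y$, so $\nu$ is stationary. Take $w=1/\mathbb EL$. ∎

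**Achievability.** Fix $\nu\in\mathcal S$, with input kernel $P(dx|s)$, and fix $R<R'<J(\nu)$. We have $J(\nu)=D(P_{S,X,V}\|P_{S,V}P_{X|S})$. The Donsker–Varadhan formula [16, Lemma 1.4.3] states that $D(P\|Q)$ is the supremum of $\mathbb E_P\phi-\log\mathbb E_Qe^\phi$ over bounded measurable $\phi$. Choose $\phi$ for which this exceeds $R'$, and put
$$\imath(s,x,v)=\phi(s,x,v)-\log\int e^{\phi(s,x',v)}P(dx'|s).$$
Then $\imath$ is bounded and $\int e^{\imath(s,x,v)}P(dx|s)=1$ for all $(s,v)$. By Jensen's inequality, $\mathbb E\,\imath(S,X,V)>R'$.

*Choice of a starting level.* Realize the policy as $X_k=f(S_k,U_k)$, where the $U_k$ are i.i.d. uniform and $f$ is feasible everywhere. Give $E_1$ the law of $\min\{\Gamma,S-X^2\}$ under $\nu$. The process $(E_k,Y_k,U_k,N_k)$ is then stationary. With $V_k=(W_k,S_{k+1})$, Birkhoff's theorem shows that the shift invariant event
$$A=\Big\{\liminf_n\frac1n\sum_{k=1}^n\imath(S_k,X_k,V_k)>R'\Big\}$$
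has positive probability.

Let $\chi(e)$ be the probability of $A$ for the chain started at level $e$. The conditional probability of $A$ given the first $k$ slots is $\chi(E_{k+1})$, and it converges almost surely to $1_A$. Its law does not depend on $k$, so $\chi(E_1)\in\{0,1\}$ almost surely. Hence $\chi(e)=1$ for some level $e$.

*Coding.* From any initial charge, stay silent for $\lfloor\sqrt n\rfloor$ slots. In the next slot send $\sqrt{S-e}$ if $S\ge e$, and 0 otherwise. The buffer now holds $e$ with probability tending to one. Draw independent uniforms $U_k(j)$ for each of $\lceil e^{nR}\rceil$ messages $j$. In the following $n$ slots send $f(S_k,U_k(M))$, and end with one silent slot.

*Decoding.* The receiver computes the scores $\sum_k\imath\big(S_k,f(S_k,U_k(j)),V_k\big)$ and looks for a unique one above $nR'$. The true score exceeds $nR'$ with probability tending to one. For a wrong message, the uniforms are independent of the observations, so the exponential of the score has mean 1. That score exceeds $nR'$ with probability at most $e^{-nR'}$. By the union bound, the error probability vanishes for some sequence of fixed codebooks. These encoders are Markov.

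**Converse.** Allow $X_k$ to depend on $(M,S^k,W^{k-1})$, which determine $Y^k$. Given $(S_k,X_k)$, the variable $V_k$ is independent of the message and the past. Also, $S_k$ is a function of $(S_1,V^{k-1})$. Therefore
$$I(M;S_1,V^n)=\sum_{k=1}^nI(M;V_k\mid S_1,V^{k-1})\le\sum_{k=1}^nI(X_k;V_k\mid S_k).$$
Precede the code by one slot that takes a full buffer to the level $E_1$. By Lemma 1 with $\ell=n+1$ and by (4), the last sum is at most $(n+1+\mathbb E\tau)\sup_{\mathcal S}J$. Fano's inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 2

**(a)** Under every $\nu\in\mathcal S$, we have $X^2\le S$, and $S$ is stochastically smaller than $\Gamma+Y$. So $\mathcal S$ is tight, and $X^2$ and $S'$ are uniformly integrable over it. The feasible set is closed and the update in (2) is continuous. Hence $\mathcal S$ is weakly compact.

Suppose $h(Y)$ is finite. In the quantized model, read $h(Y)$ as the discrete entropy, which is finite because $\mathbb EY<\infty$. Let $\mu(w,s')$ be the product of a standard normal density and an exponential density (a geometric mass function in the quantized model). Then
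$$J(\nu)=-h(N)-h(Y)-\mathbb E\log\mu(W,S')-D(P_{S,W,S'}\|P_S\otimes\mu).$$
The expectation is bounded and continuous on $\mathcal S$. Relative entropy is jointly weakly lower semicontinuous [16, Lemma 1.4.3]. So $J$ is bounded and upper semicontinuous, and it attains its supremum. The same argument with $S'$ omitted shows that $R^*$ is finite and attained, whatever $h(Y)$ is.

Now take the real model, and suppose that $Y$ has no density or that $h(Y)=-\infty$. In one slot, move a full buffer to an independent level $E'$ that is uniform on $[0,\Gamma]$. The law $\nu_1$ of this slot has $J(\nu_1)\ge I(E';E'+Y)$, and $E'+Y$ has a density bounded by $1/\Gamma$. If $Y$ has no density, this information is infinite because absolute continuity fails. Otherwise it is at least $\log\Gamma-h(Y)=\infty$. Lemma 1 and (4) give $C=\infty$.

**(b)** Clearly $C\ge R^*$. Suppose that $C=R^*$, and let $\nu$ attain $R^*$. Then $J(\nu)=C<\infty$ and $I(X;S'\mid S,W)=0$.

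The Gaussian density is positive, so the law of $X$ given $(S,W)$ has the same null sets as its law given $S$. It follows that the law of $S'$ given $(S,X)$ almost surely does not depend on $X$. Distinct translates of $Y$ have distinct laws. Hence $\min\{\Gamma,S-X^2\}=e(S)$ almost surely, for some function $e$. Let $y_-$ and $y_+$ be the essential infimum and supremum of $Y$.

*Case 1: $P(e(S)>0)>0$, or $y_+<\infty$.* We define a law $\nu_2$ with the same $S$-marginal as $\nu$, and an event $B$.

- If $P(e(S)>0)>0$, let $\nu_2$ send $\sqrt S$, and let $B=\{S'<e(S)+y_-\}$.
- Otherwise $S$ has the law of $Y$. Let $\nu_2$ send 0, and let $B=\{S'>y_+\}$.

In either event, $B$ is null under $\nu$ and has probability $b>0$ under $\nu_2$.

One slot takes a full buffer to a level with the law of $e(S)$, and a second slot can then have law $\nu_2$. By Lemma 1, some $\nu'\in\mathcal S$ contains $\nu_2$ with weight $w>0$. Inside $(1-\epsilon)\nu+\epsilon\nu'$, consider the sub-mixture of $\nu$ and $\nu_2$. Its index $T$ is independent of $S$, and it selects $\nu_2$ with probability $\alpha=\epsilon w/(1-\epsilon+\epsilon w)$. The event $B$ reveals $T$, so $I(T;V\mid S)\ge\alpha b\log(1/\alpha)$. Applying (4) twice,
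$$J\big((1-\epsilon)\nu+\epsilon\nu'\big)\ge(1-\epsilon)C+\epsilon wb\log(1/\alpha).$$
This exceeds $C$ for small $\epsilon$, which contradicts Theorem 1.

*Case 2: $e(S)=0$ almost surely, and $y_+=\infty$.* Now $X=\pm\sqrt S$, and $S$ has the law of $Y$. So $R^*\le\mathbb E\,r(Y)$, where $r(s)\le\log2$ is the mutual information of the equiprobable input $\pm\sqrt s$. The function $r$ is nondecreasing.

Choose $s_0\ge\Gamma$ such that the equiprobable input on $\{0,\pm\sqrt s\}$ has mutual information above $\log2$ for all $s\ge s_0$. Use this input for $s\ge s_0$ and the binary input for $s<s_0$. The buffer then stays in $\{0,\Gamma\}$, so the policy has a stationary law. Its information in state $E+Y$ is at least $r(Y)$, and is strictly larger when $Y\ge s_0$. Thus $R^*>\mathbb E\,r(Y)$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Put $p=1-q$, $\theta=1/|\mathcal X|$ and $\Lambda=\log|\mathcal X|$, so that $q<\theta\le\frac12$. Put
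$$\omega_t=P(\tau>t)\le(t+1)^\Gamma q^{t-\Gamma}.$$
We write $0^t$ for the word of $t$ zeros and concatenate words by juxtaposition.

### C.1 Reduction to the noiseless channel

A *strategy* is a feasible deterministic rule that chooses $X_k$ from $Y^k$. An *ensemble* is a finite valued random variable $U$, independent of the arrivals, with a strategy for each of its values. A code is an ensemble with $U=M$.

Let $\mathcal P_j(e)$ be the polytope of laws of $X^j$ produced by randomized strategies from level $e$. For a distribution $\beta$ on levels, let $\mathcal P_j(\beta)=\{\sum_e\beta(e)P_e:P_e\in\mathcal P_j(e)\}$. A node can always imitate one with less energy, so
$$\mathcal P_j(0)\subseteq\mathcal P_j(\beta)\subseteq\mathcal P_j(\Gamma).\tag{5}$$

Let $a_j$ and $b_j$ be the maxima of $I(U;X^j)$ over ensembles started from $\Gamma$ and from 0, respectively. Then
$$a_j\le a_{j-1}+\Lambda,\qquad 0\le a_j-b_j\le K_0:=\Lambda\,\mathbb E\tau+H(\tau).\tag{6}$$
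For the last bound, start empty, stay silent for $\tau$ slots, and then run an ensemble that attains $a_j$. Truncation loses at most $\Lambda\mathbb E\tau$, and not knowing $\tau$ loses at most $H(\tau)$.

**Proposition 1.** *For each $m$ there is $\gamma>0$ such that, for all large $n$, every ensemble of order $m$ has $I(U;X^n)\le a_n-2\gamma n$.*

This implies Theorem 3, as follows. Let $\bar a=\limsup a_n/n$. Data processing and Fano's inequality give $C_m^-(\sigma)\le\bar a-2\gamma$ for every $\sigma$.

A general encoder can use blocks of $j$ slots and begin each block as if the buffer were empty. This makes the channel from strategies to $W^j$ memoryless. Fano's inequality, applied to each symbol, gives $H(X^j|W^j)\le j\varphi(\sigma)$ for all input laws, where $\varphi(0)=0$ and $\varphi(\sigma)\to0$ as $\sigma\to0$. So the rate $b_j/j-\varphi(\sigma)$ is achievable, and by (6), $C^-(\sigma)\ge\bar a-\varphi(\sigma)$. Choose $\sigma_0$ so that $\varphi\le\gamma$ on $[0,\sigma_0]$.

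It remains to prove the proposition.

### C.2 Values and regrets

We often use the following identity. If the law $P$ of $X^j$ is a mixture of laws $P_\xi$, then for any $Q$,
$$\mathbb E\,D(P_\xi\|Q)=I(\xi;X^j)+D(P\|Q).\tag{7}$$

Fix $n$ and an ensemble that attains $a_n$, called the *optimal ensemble*. Let $Q$ be its law of $X^n$. The optimality condition for channel capacity [15, Thm. 4.5.1] and convexity give $D(P\|Q)\le a_n$ for all $P\in\mathcal P_n(\Gamma)$. In particular, every feasible word has positive $Q$-probability.

A *history* is a word $h$ of length $|h|\le n$ with $Q(h)>0$. Let $Q_h$ be the conditional law of the remaining symbols, and define
$$F(h,\beta)=\max_{P\in\mathcal P_{n-|h|}(\beta)}D(P\|Q_h).$$
Write $F(h)$ for a full buffer and $F(h,0)$ for an empty one. By (7),
$$F(h)\ge a_{n-|h|},\qquad F(h,0)\ge b_{n-|h|}.\tag{8}$$

Call $h$ *regular* if a node starting full can emit $h$ and end with a full buffer. In that case $F(h)<\infty$. Every history ending in $\Gamma$ zeros is regular. If $h$ is regular and $|h|<n$, then so are $h0$ and $h1$. For regular $h$, define the value of a full buffer and, if $|h|<n$, the cost of one silent slot:
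$$\Delta(h)=F(h)-F(h,0)\ge0,\qquad d(h)=F(h)-\big[-\log Q(0|h)+F(h0)\big]\ge0.$$

Let $\epsilon=1-\beta(\Gamma)$. Then
$$F(h,\beta)\ge F(h)-\Delta(h),\qquad F(h,\beta)\ge F(h)-\epsilon\Delta(h)-H_2(\epsilon).\tag{9}$$
The first bound follows from (5). For the second, use the maximizer for $F(h)$ when the buffer is full and the maximizer for $F(h,0)$ otherwise, and apply (7).

An empty buffer is full after $r$ silent slots with probability $1-\omega_r$. So (9) gives, for $|h|+r\le n$,
$$\Delta(h)\le\sum_{i=0}^{r-1}d(h0^i)+\omega_r\Delta(h0^r)+H_2(\omega_r).\tag{10}$$

Now take any ensemble, with any initial charge. Let $P_u$ be the law of $X^n$ given $U=u$. For $P_u(h)>0$, let $\beta_{u,h}$ be the law of the buffer level given $u$ and $h$. For $|h|<n$, let $P'_{u,h}$ be the law of the remaining symbols under this rule: follow $u$ for one slot, and after emitting $x$, follow a maximizer for $F(hx,\beta_{u,hx})$.

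Past arrivals are independent of future ones and act as private randomness. Hence $P'_{u,h}\in\mathcal P_{n-|h|}(\beta_{u,h})$, and the *regret*
$$\rho(u,h)=F(h,\beta_{u,h})-D(P'_{u,h}\|Q_h)$$
is nonnegative. Both terms are finite, since only feasible words occur. By the chain rule, the expected regrets of $u$ sum to $F(\emptyset,\beta_{u,\emptyset})-D(P_u\|Q)$. With (7), this gives
$$\sum_{k=0}^{n-1}\mathbb E\rho(U,X^k)+D(P_{X^n}\|Q)\le a_n-I(U;X^n).\tag{11}$$

**Lemma 2.** *Let $h$ be regular, with $|h|<n$ and $P_u(h)>0$. Let $E,Y,S,X$ refer to the next slot, condition all probabilities on $(u,h)$, and put $\epsilon=P(E<\Gamma)$. Then*
$$\big(P(X=0)-q\big)\,d(h)\le\rho(u,h)+\epsilon\Delta(h)+H_2(\epsilon),\tag{12}$$
$$P(X=0)\,P(X\ne0,\,S\le\Gamma)\le\rho(u,h)+\Delta(h),\tag{13}$$
$$P(X=0)\,P(X=1)\le\rho(u,h)+\Delta(h)+\Delta(h1).\tag{14}$$

*Proof.* The past arrivals determine $E$ and a map $f$ with $X=f(Y)$. Let $\xi$ consist of the past arrivals, and also of $Y$ unless $E=\Gamma$ and $f(1)\ne0$.

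We claim that each conditional law of $P'_{u,h}$ given $\xi$ lies in $\mathcal P_{n-|h|}(\Gamma)$. This is clear when $Y$ is not revealed. When $Y$ is revealed, $X$ is a constant $x$, and either $x=0$ or $S\le\Gamma$. In both cases the next level lies between 0 and $\Gamma-x^2$. A node with a full buffer can send $x$ whatever it harvests and keep at least $\Gamma-x^2$. This proves the claim.

So each conditional law has divergence at most $F(h)$ from $Q_h$. The divergence is at most $F(h)-d(h)$ when $Y$ is revealed and $x=0$. That event contains $\{X=0,Y=1\}$, so its probability is at least $P(X=0)-q$. By (7),
$$F(h,\beta_{u,h})-\rho(u,h)\le F(h)-\big(P(X=0)-q\big)^+d(h)-I(\xi;X).\tag{15}$$
The second bound in (9) now gives (12).

Whenever $\xi$ forces $X\ne0$, we have $D(P_{X|\xi}\|P_X)\ge-\log P(X\ne0)\ge P(X=0)$. Hence
$$I(\xi;X)\ge P(X=0)\,P(\xi\text{ forces }X\ne0).\tag{16}$$
On $\{X\ne0,S\le\Gamma\}$, the variable $\xi$ does force $X\ne0$. Indeed, if $Y$ is not revealed, then $Y=0$ on this event, so both $f(0)$ and $f(1)$ are nonzero. Together with (15) and the first bound in (9), this gives (13).

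For (14), let $\xi$ also reveal $Y$ when $f(1)=1$. The only conditional laws not covered by the claim have $E=\Gamma$, $Y=1$ and $X=1$. Their divergence is at most
$$-\log Q(1|h)+F(h1)=-\log Q(1|h)+F(h1,0)+\Delta(h1)\le F(h)+\Delta(h1),$$
because a node with a full buffer can send 1 and then act as if empty. So the left side of (15) is at most $F(h)+\Delta(h1)-I(\xi;X)$. The new $\xi$ forces $X\ne0$ on all of $\{X=1\}$. Now (16) and (9) give (14). ∎

### C.3 After a long silence, stored energy has little value

Put $\epsilon_t=\omega_t\theta^{-t}$. This decays exponentially, since $q<\theta$. Choose $t_0\ge\Gamma$ such that $\epsilon_t\le\frac12$ for all $t\ge t_0$.

**Lemma 3.** *There are $K<\infty$ and $\delta_t\to0$, independent of $n$, such that the following hold whenever the words involved have length at most $n$.*

*(a) $Q(0|h)\ge\theta$ for every history $h$.*

*(b) If the history $g$ ends in $t_0$ zeros, then $\Delta(g)\le K$, $Q(1|g)\ge e^{-K}$, and $\Delta(g10^i)\le K$ for all $i\ge0$.*

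*(c) If the history $g$ ends in $t\ge t_0$ zeros and $|g|+t\le n$, then $\Delta(g)\le\delta_t$.*

*Proof.* We work with the optimal ensemble. By (11) all its regrets vanish, so the continuation of $u$ after $h$ attains $F(h,\beta_{u,h})$. By (7) and (5),
$$\mathbb E\big[F(h,\beta_{U,h})\mid h\big]=I_h:=I(U;X_{|h|+1}^n\mid X^{|h|}=h)\le a_{n-|h|}.\tag{17}$$

(a) After $h$, each $u$ could stay silent for one slot and then imitate its own continuation, dropping the last symbol. By (7), the average divergence of these laws from $Q_h$ is at least $-\log Q(0|h)+I_h-\Lambda$. By (17), it is at most $I_h$.

(b) Let $g=h0^t$ with $t\ge t_0$. After $t$ silent slots, the buffer is full unless fewer than $\Gamma$ units arrived in them. By (a), $Q(0^t|h)\ge\theta^t$. Hence
$$P(E<\Gamma\mid g)\le\epsilon_t\le\tfrac12.\tag{18}$$
Put $\psi(h)=F(h)-a_{n-|h|}\ge0$. By (6) and (8), $\Delta\le\psi+K_0$. Averaging (9) and using (17) and (18) gives $\psi(g)\le\frac12\Delta(g)+\log2$. Therefore $\psi(g)\le K_0+2\log2$, which also bounds $\Delta(g)$.

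Sending 1 from a full buffer gives $F(g)\ge-\log Q(1|g)+b_{n-|g|-1}$. So $-\log Q(1|g)\le\psi(g)+\Lambda+K_0$.

Sending $X=Y$ keeps a full buffer full, so $F(g)\ge pF(g1)+qF(g0)$. With (6) and (8), this gives $p\,\psi(g1)\le\psi(g)+\Lambda$. Also, $F(h0)\le F(h)$ gives $\psi(h0)\le\psi(h)+\Lambda$. These bound $\Delta(g10^i)$ for $i<t_0$. For $i\ge t_0$, the word $g10^i$ itself ends in $t_0$ zeros.

(c) For $i<t$, average (12) over $U$ given $g0^i$. By (a), (b), (18) and the concavity of $H_2$,
$$(\theta-q)\,d(g0^i)\le K\epsilon_{t+i}+H_2(\epsilon_{t+i}).$$
By (10) with $r=t$, we may take
$$\delta_t=\frac1{\theta-q}\sum_{s\ge t}\big(K\epsilon_s+H_2(\epsilon_s)\big)+K\omega_t+H_2(\omega_t).\qquad∎$$

We record one consequence for an arbitrary ensemble. Given $(u,h)$, consider the next $r$ slots and define:

- $Z_r$, the probability that all of them are silent;
- $B_r$, the probability that they contain a nonzero symbol and that the first one is sent with $S\le\Gamma$;
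- $\rho_r$, the expected total regret in them.

If $h$ ends in $t\ge t_0$ zeros and $|h|+r+t\le n$, then
$$Z_rB_r\le\rho_r+r\delta_t.\tag{19}$$
To see this, write $B_r=\sum_{i<r}Z_i\,P(X\ne0,S\le\Gamma\mid u,h0^i)$. For each $i$ with $Z_i>0$, we have $Z_r\le P_u(0|h0^i)$. Now apply (13) and Lemma 3(c) term by term.

### C.4 Proof of Proposition 1

Suppose the proposition fails. Then, along a sequence $n\to\infty$, there are ensembles of order $m$ with $a_n-I(U;X^n)=o(n)$. By (11), their total expected regret and $D(P_{X^n}\|Q)$ are both $o(n)$. From here on, $P$ refers to these ensembles.

Call slot $k\ge m$ *active* for $u$ if the encoder sends a nonzero symbol in that slot when its window shows $S=\Gamma$, $Y=0$ and $X=0$ in every position. Since the order is $m$, this is a property of $(u,k)$ alone. Let $\alpha_n$ be the expected fraction of active slots. We show that $\alpha_n\to0$, and then that this is impossible.

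**Step 1: $\alpha_n\to0$.** Suppose $\alpha_n\ge c>0$ along a subsequence. Choose integers $r$, $t\ge t_0$ and $L$, in this order, such that
$$r\ge\frac{4(\Gamma+m)}c,\qquad rq^{-r}\delta_t<(q\theta)^{8r/c},\qquad(\Gamma+2)(t+1)\le\frac{cL}8.$$
Divide time into frames of $L$ blocks, each block having $r$ slots, and ignore the remainder. Call a block *marked* for $u$ if it has an active slot in position $\Gamma+m$ or later.

A marked block has $B_r\ge q^r$ after any history. Indeed, with probability at least $q^r$, each arrival in the block is 1 when $E<\Gamma$ and 0 when $E=\Gamma$. Then $S\le\Gamma$ throughout the block. If the node stays silent until the active slot, it sees there exactly the window that makes it transmit.

At most a fraction $c/4$ of the slots in an unmarked block are active. So for large $n$, the expected fraction of marked blocks is at least $c/2$. It follows that, with probability at least $c/4$, a uniformly chosen frame has at least $cL/4$ blocks marked for $U$. The expected regret in a uniformly chosen frame is $o(1)$. We can therefore choose a frame, a value $u$ and a history $h$ preceding the frame, with $P_u(h)>0$, such that at least $cL/4$ blocks are marked and the expected regret in the frame given $(u,h)$ is $o(1)$.

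With probability $q^{rL}$, no energy arrives during the frame, and then at most $\Gamma$ nonzero symbols are sent in it. So some word $w$ of length $rL$, with at most $\Gamma$ nonzero symbols, satisfies
$$P_u(w|h)\ge(q\theta)^{rL}.$$
This bound does not depend on $n$. Hence the expected regret in each block is still $o(1)$ after conditioning on the preceding part of $w$.

Discard the first $t$ and the last $t$ blocks. Also discard each block in which $w$ has a nonzero symbol, together with the $t$ blocks after it. At least $cL/8$ marked blocks remain. In each of them $w$ is zero and (19) applies, so $Z_r\le rq^{-r}\delta_t+o(1)$. Multiplying these conditional probabilities gives
$$(q\theta)^{rL}\le P_u(w|h)\le\big(rq^{-r}\delta_t+o(1)\big)^{cL/8}.$$
This contradicts the choice of $t$.

**Step 2: $\alpha_n\to0$ is impossible.** Put $\eta_n=\alpha_n+\big(1+a_n-I(U;X^n)\big)/n$, which tends to zero. Let $t=t_n\to\infty$ so slowly that $t\eta_n=o(\theta^{4t})$. Since $\eta_n\ge1/n$, we have $t=O(\log n)$.

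*Choice of a history.* For a history $h$ with $P(h)>0$ and $|h|\le n-3t$, consider three quantities concerning the next $2t$ slots, all conditioned on $h$:

- the expected total regret;
- the expected number of active slots;
- the divergence of the $P$-law of the symbols from their $Q$-law.

Choose $|h|$ uniformly and then draw $h$ from $P$. By (11) and the chain rule, the sum of the three has mean at most $4t\eta_n$ for large $n$. Fix an $h$ for which the sum is at most $4t\eta_n=o(\theta^{4t})$. By Pinsker's inequality, $|P(w|h)-Q(w|h)|=o(\theta^{2t})$ uniformly over words of length at most $2t$.

Put $g'=h0^t$ and $g=g'0^{m-1}$. For fixed $i$ and large $n$, Lemma 3 gives
$$Q(0^{t+m-1}10^i\mid h)\ge e^{-K}\theta^{t+m+i}\ge\theta^{2t}.$$
So at every history between $g'$ and $g10^i$, the conditional expected regret is $o(1)$, and the laws of the next symbol under $P$ and $Q$ differ by $o(1)$. Given $g'$, slot $|g|+1$ is active with probability $o(1)$. As in (18), $P(E<\Gamma\mid g')\le2\epsilon_t=o(1)$.

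*A pulse after the silence.* Fix $u$ with $P_u(g')>0$ and condition on $(u,g')$. Let $z$ be the probability that the buffer is full. Let $A$ be the probability that the next $m$ symbols are $0^{m-1}1$. Let $A'$ be the probability that this happens and the 1 is sent with $S\le\Gamma$. Then $A'\le A\le Z_{m-1}$ and $A'\le B_m$, where $Z_0=1$ and $B_0=0$.

Suppose that slot $|g|+1$ is not active for $u$. If the buffer is full and nothing arrives for $m$ slots, there are two possibilities. Either the silence is broken with $S=\Gamma$ within the first $m-1$ slots, or it lasts for all $m$. Thus
$$q^mz\le Z_m+B_{m-1}.$$
Multiplying by $A'$ and using (19) gives
$$q^mzA'\le Z_mB_m+Z_{m-1}B_{m-1}\le2(\rho_m+m\delta_t).$$
By (14) at $g$, we have $Z_mA\le\rho_m+\delta_t+\Delta(g1)$. So multiplying by $A$ instead gives
$$q^mzA\le2(\rho_m+m\delta_t)+\Delta(g1).$$

Now average over $U$ given $g'$. Use $A\le zA+(1-z)$ and the same bound for $A'$, and recall that the values of $U$ for which the slot is active have probability $o(1)$. We obtain
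$$\mathbb EA'=o(1),\qquad\mathbb EA\le q^{-m}\Delta(g1)+o(1).\tag{20}$$
On the other hand, Lemma 3 gives
$$\mathbb EA=P(0^{m-1}1\mid g')\ge\theta^{m-1}e^{-K}-o(1).\tag{21}$$

*The value of the buffer after the pulse.* After $g1$, the buffer is full unless the 1 was sent with $S\le\Gamma$. So $P(E<\Gamma\mid g1)=\mathbb EA'/\mathbb EA=o(1)$. Silence keeps a full buffer full, and $P(0^i|g1)\ge\theta^i-o(1)$. Hence $P(E<\Gamma\mid g10^i)=o(1)$ for every fixed $i$.

Average (12) over $U$ given $g10^i$, using $\Delta(g10^i)\le K$ and the concavity of $H_2$. This gives $(\theta-q-o(1))\,d(g10^i)\le o(1)$, so $d(g10^i)\to0$. By (10), for every fixed $r$,
$$\limsup_n\Delta(g1)\le K\omega_r+H_2(\omega_r).$$
Letting $r\to\infty$ shows that $\Delta(g1)\to0$. Then (20) gives $\mathbb EA\to0$, which contradicts (21). This proves Proposition 1 and Theorem 3. ∎
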